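\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Plausible Deniability in Supervised Machine Learning\\ by a Change of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a given machine learning (ML) model be passed off as the result of training on unrelated decoy data? The main theorem of Rass, K\"onig, Wachter, Egger and Hobisch asserts that, under a rank condition, some norm of the error vector makes the model a local optimum. We replace their construction by a change of basis followed by a weighted 1-norm, which cuts the proof to two short paragraphs. The theorem needs a correction: as printed, it is false for some models with a rank-deficient Jacobian. We prove it for Jacobians of full column rank and for all linear models, give the exact condition for the remaining cases, and show that the simple norm succeeds whenever any norm does. The proof thus covers every instance in which the printed theorem is true. We illustrate it on a regression model that can be checked by hand.
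\end{abstract}

\section{Introduction}
Suppose that Alice has fitted an ML model to confidential records, and that Bob, after inspecting the model, announces that he knows what these records were. Alice would like to answer with a different data set and a training objective under which the same model is optimal. Rass et al.\ \cite{rass} call this \emph{plausible deniability}. In their proposal, Alice draws the decoy data first, and afterwards designs the norm by which the training error is measured.

The existence of this norm is their main result \cite[Theorem~2]{rass}.\footnote{All references to \cite{rass} are to the arXiv version.} Its proof takes several pages. It obtains a semi-norm from a singular value decomposition, proves a lemma on its local minima, and extends it to a norm by way of a factor space and auxiliary projections.

Our observation is that Alice only needs suitable coordinates. She takes the error vector as her first basis vector, and lets the other basis vectors span all directions in which the linearized model can move. Changing the parameters then leaves the first coordinate of the error fixed, to first order, while the other coordinates start at zero and can only grow in absolute value. So the 1-norm of the coordinates is the natural error metric for her.

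The words ``to first order'' matter. Section~\ref{sec:limits} gives a counterexample to the printed theorem, so no proof of its literal statement is possible. Section~\ref{sec:main} states the corrected theorem and its consequences, and Section~\ref{sec:example} works through a regression model. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conclusion} discusses the scope of the result. The proofs are in the Appendix, and use no result of \cite{rass}.

\subsection{Problem Setting}
We write vectors and matrices in bold, and $\norm{\cdot}_1$, $\norm{\cdot}_2$ for the usual 1-norm and Euclidean norm. A model is a function $f:\R^m\times\R^d\to\R$ of an input $\vec x$ and a parameter vector $\vec p$. Alice has released the parameters $\vec p^*$, and holds decoy data $(\vec x_1,y_1),\ldots,(\vec x_n,y_n)$. With $\vec y=(y_i)_{i=1}^n$, the predictions and errors are
\[
g(\vec p)=\big(f(\vec x_i,\vec p)\big)_{i=1}^n,\qquad
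e(\vec p)=\vec y-g(\vec p),\qquad \vec e=e(\vec p^*).
\]
The hypotheses of \cite[Theorem~2]{rass} are the following:
\begin{itemize}
\item[(H)] The map $g$ is totally differentiable at $\vec p^*$, with Jacobian $\vec M\in\R^{n\times d}$, and $\rank(\vec M|\vec e)\neq\rank(\vec M)$.
\end{itemize}
The rank condition says that $\vec e$ lies outside the column space of $\vec M$; in particular, $\vec e\neq\vec 0$. The problem is to find a norm on $\R^n$ for which $\vec p^*$ is a local minimizer of $\norm{e(\vec p)}$.

\section{Definitions}
Let us name the object that Alice is looking for, and then our candidate for it.

\begin{definition}[Denying Norm]
A norm $\norm{\cdot}$ on $\R^n$ is \emph{denying} if $\norm{e(\vec p)}\geq\norm{\vec e}$ for all $\vec p$ in some neighborhood of $\vec p^*$.
\end{definition}

\begin{definition}[Coordinate Norm and Adapted Basis]
Let $\vec b_1,\ldots,\vec b_n$ be a basis of $\R^n$ with $\vec b_1=\vec e$. Its \emph{coordinate norm} with weight $K>0$ is
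\begin{equation}\label{eqn:norm}
N_K\Big(\sum_{i=1}^n z_i\vec b_i\Big)=\abs{z_1}+K\sum_{i=2}^n\abs{z_i}.
\end{equation}
The basis is \emph{adapted} if the span of $\vec b_2,\ldots,\vec b_n$ contains all columns of $\vec M$.
\end{definition}

Under (H), an adapted basis exists: put $\vec e$ in front of a basis of the column space of $\vec M$, and complete this independent list to a basis of $\R^n$. Note that $N_K(\vec e)=1$, and that $N_K$ is a norm because
\begin{equation}\label{eqn:matrix}
N_K(\vec u)=\norm{\vec C\vec u}_1\quad\text{with}\quad
\vec C=\diag(1,K,\ldots,K)\cdot(\vec b_1|\cdots|\vec b_n)^{-1}
\end{equation}
and $\vec C$ is invertible.

\section{Limits of the Rank Condition}\label{sec:limits}
Theorem~2 of \cite{rass} claims that (H) alone yields a denying norm. The rank condition prevents the error from shrinking straight towards zero to first order. If $\vec M$ has a kernel, however, this can still happen to second order.

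\begin{example}\label{exa:counter}
Take $f(x,\vec p)=p_1+p_2p_3x$, a linear network with one hidden unit, and $\vec p^*=\vec 0$. Let $n\geq2$, let the inputs $x_i\in\R$ not all be equal, and put $y_i=x_i$. The first column of $\vec M$ consists of ones and the other two vanish, whereas $\vec e=\vec y$ is not constant. So (H) holds. But $e(0,s,s)=(1-s^2)\,\vec e$, and hence every norm satisfies
\[
\norm{e(0,s,s)}=(1-s^2)\norm{\vec e}<\norm{\vec e}\qquad\text{for }0<s<1.
\]
No denying norm exists.
\end{example}

Appendix~\ref{apx:comparison} locates the step of the original proof that fails.

\section{Plausible Deniability}\label{sec:main}
In view of Example~\ref{exa:counter}, the most one can ask of a construction is that it works whenever a denying norm exists. The coordinate norm has this property.

\subsection{The Main Result}
The first part of the theorem treats the regular cases, in which Alice can simply take $K=1$. The second part settles all cases, with no hypothesis beyond (H).

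\begin{theorem}\label{thm:main}
Assume (H), fix an adapted basis, and let $z_1(\vec p),\ldots,z_n(\vec p)$ be the coordinates of $e(\vec p)$ in it.
\begin{itemize}
\item[(a)] Let $K>0$. If $\rank(\vec M)=d$, then $\vec p^*$ is a strict local minimizer of $N_K(e(\vec p))$. If $g$ is affine, then $\vec p^*$ is a global minimizer, whatever the rank of $\vec M$.
\item[(b)] In general, a denying norm exists if and only if $N_K$ is denying for some $K>0$. Moreover, $N_K$ is denying exactly when
\begin{equation}\label{eqn:cone}
1-z_1(\vec p)\leq K\sum_{i=2}^n\abs{z_i(\vec p)}\qquad\text{for all $\vec p$ near $\vec p^*$.}
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{apx:main}. Geometrically, \eqref{eqn:cone} asks the error to stay out of an open cone that has its apex at $\vec e$ and opens towards the origin. This cone may be as narrow as we like. In Example~\ref{exa:counter}, the error runs along its axis.

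By \eqref{eqn:matrix}, $N_K(\vec u)$ is $n$ times the mean absolute error $MAE(\vec C\vec u)=\frac1n\norm{\vec C\vec u}_1$. So the counterpart of \cite[Corollary~1]{rass} needs no further proof:

\begin{corollary}\label{cor:mae}
Assume (H). If a denying norm exists, as it does in both cases of Theorem~\ref{thm:main}(a), then $\vec p^*$ locally minimizes $MAE(\vec C\cdot e(\vec p))$ for an invertible matrix $\vec C$.
\end{corollary}

Redundant parameters are by themselves no obstacle. For continuously differentiable models, the printed theorem can fail only where the rank of the Jacobian jumps (see Appendix~\ref{apx:rank}):

\begin{corollary}\label{cor:rank}
Assume (H). If $g$ is continuously differentiable with a Jacobian of constant rank near $\vec p^*$, then a denying norm exists. If $g$ is continuously differentiable on $\R^d$, its Jacobian has locally constant rank on an open dense set.
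\end{corollary}

\subsection{Multi-Output ML Models}
A model with $k$ outputs has an error matrix $\vec E(\vec p)\in\R^{n\times k}$. Let $\vec e_j$ be the $j$-th column of $\vec E(\vec p^*)$, and let $\vec M_j$ be the Jacobian of the predictions for the $j$-th output. Reading the matrix as one long vector gives the counterpart of \cite[Corollary~2]{rass}; see Appendix~\ref{apx:multi}.

\begin{corollary}\label{cor:multi}
Let $\vec E$ be totally differentiable at $\vec p^*$, and let $\rank(\vec M_j|\vec e_j)\neq\rank(\vec M_j)$ for at least one $j$. Then Theorem~\ref{thm:main} holds for $\vec E(\vec p)$ and norms on $\R^{n\times k}\simeq\R^{nk}$, with $\vec M\in\R^{nk\times d}$ obtained by stacking $\vec M_1,\ldots,\vec M_k$.
\end{corollary}

\subsection{Random Decoy Data}
The application in \cite[Theorem~3]{rass} draws the decoy data at random. We add a supplement, not needed for the results above, which shows that Example~\ref{exa:counter} does little harm there. Call $f$ \emph{elementary} if it is a finite expression in its arguments and real constants, built from arithmetic operations, $\max$, $\exp$ and $\log$. Feedforward networks with ReLU, sigmoid or tanh activations are of this kind.

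\begin{theorem}\label{thm:random}
Let $f:\R^m\times\R^d\to\R$ be elementary, let $n\geq d+2$, and fix any $\vec p^*$ and $\vec x_1,\ldots,\vec x_n$. For Lebesgue-almost every $\vec y\in\R^n$, there is a coordinate norm such that the global minimizers of $N_K(e(\vec p))$ are exactly the $\vec p$ with $g(\vec p)=g(\vec p^*)$.
\end{theorem}

Thus, if Alice draws her decoy responses from a density on $\R^n$, she succeeds with probability one, with no condition on derivatives or ranks. The proof is in Appendix~\ref{apx:random}.

\section{Numerical Example}\label{sec:example}
Let Alice have released the increasing line $f(x,\vec p)=p_1+p_2x$ with $\vec p^*=(1,2)$, and let her choose the decreasing decoy data $(0,4)$, $(1,2)$, $(2,1)$. The predictions are $1,3,5$, so $\vec e=(3,-1,-4)^\top$. Here, $\vec e$ and the two columns of $\vec M$ already form an adapted basis, and $K=1$ gives
\[
\vec C=(\vec e|\vec M)^{-1}
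=\begin{pmatrix}3&1&0\\-1&1&1\\-4&1&2\end{pmatrix}^{-1}
=\begin{pmatrix}1&-2&1\\-2&6&-3\\3&-7&4\end{pmatrix}.
\]
Training on the decoy data now means minimizing
\[
\norm{\vec C\cdot e(\vec p)}_1=1+\abs{p_1-1}+\abs{p_2-2},
\]
whose only minimizer is Alice's model.

\section{Related Work}\label{sec:related}
The closest work is \cite{rass}. The problem, the rank condition and the idea of penalizing deviations from the line through $\vec e$ all come from there. So does the remark that the final norm can be written as $\norm{\vec C\,\cdot\,}_1$, which is our starting point. We know of no other proof or earlier correction of their theorem. Rass, K\"onig, Ahmad and Goman \cite{metricizing} later designed metrics that impose chosen distances on point clouds. Thudi et al.\ \cite{thudi} reach a different kind of deniability by forging the data behind individual gradient steps. More broadly, finding an objective that makes a given point optimal is the subject of inverse optimization; see, e.g., \cite{chan}.

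The tools used here are classical. Linear growth of the error around a best approximation is known as \emph{strong uniqueness}, and is surveyed in \cite{kroo}. That such growth survives the passage from a linearized problem to a nonlinear one, as in our proof of Theorem~\ref{thm:main}(a), is a familiar idea in that theory; see Cromme \cite{cromme} and Jittorntrum and Osborne \cite{jittorntrum}. The dimension count for Theorem~\ref{thm:random} imitates the count of secant directions in the usual proof of Whitney's embedding theorem. It uses o-minimality, which Karpinski and Macintyre \cite{karpinski}, among others, applied to neural networks.

\section{Conclusions}\label{sec:conclusion}
\subsection{Scope of the Correction}
The main theorem of \cite{rass} holds as printed for linear models, which include the experiment reported there, and for Jacobians of full column rank. It also holds for continuously differentiable models wherever the rank is locally constant. Elsewhere it holds exactly when \eqref{eqn:cone} does for some $K$. Whenever it holds, a weighted 1-norm in one fixed basis suffices.

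\subsection{Limits of a Denial}
Our results concern optimality, and make no claim that a particular optimizer reaches $\vec p^*$ from a given starting point. Also, the matrix $\vec C$ generally mixes the errors of different records, which Bob may find hard to believe. As \cite{rass} points out, a denial of this kind is unavailable to a trainer who has committed to the error metric in advance.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}
(a) In the adapted basis, $\vec e$ has the coordinates $(1,0,\ldots,0)$, and $\vec M\vec h$ has first coordinate $0$ for every $\vec h\in\R^d$. So \eqref{eqn:norm} gives $N_K(\vec e-\vec M\vec h)=1+N_K(\vec M\vec h)$. Since $e(\vec p^*+\vec h)=\vec e-\vec M\vec h+o(\norm{\vec h}_2)$, the triangle inequality yields
\[
N_K\big(e(\vec p^*+\vec h)\big)=1+N_K(\vec M\vec h)+o(\norm{\vec h}_2).
\]
If $\rank(\vec M)=d$, then $\vec h\mapsto N_K(\vec M\vec h)$ is a norm on $\R^d$, hence at least $c\norm{\vec h}_2$ for some $c>0$. The right side then exceeds $1=N_K(\vec e)$ for all small $\vec h\neq\vec 0$. If $g$ is affine, there is no remainder, and the right side is at least $1$ for all $\vec h$.

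\medskip\noindent
(b) Let $\norm{\cdot}$ be any denying norm, scaled so that $\norm{\vec e}=1$, and put $K=\max_i\norm{\vec b_i}$. For $\vec p$ near $\vec p^*$, the triangle inequality gives
\[
N_K(\vec e)=1\leq\norm{e(\vec p)}\leq\sum_{i=1}^n\abs{z_i(\vec p)}\norm{\vec b_i}\leq N_K(e(\vec p)).
\]
So $N_K$ is denying. The converse holds because $N_K$ is a norm. Finally, $z_1$ is continuous at $\vec p^*$ with $z_1(\vec p^*)=1$, hence positive nearby. There, $N_K(e(\vec p))\geq1$ is just the inequality \eqref{eqn:cone}. \qed

\subsection{Proof of Corollary \ref{cor:rank}}\label{apx:rank}
Let $r$ be the rank. If $r=0$, then $g$ is constant near $\vec p^*$ and every norm is denying. Otherwise, we use the rank theorem \cite[Section~8.6]{zorich}: a $C^1$ map of constant rank $r$ takes the form $(t_1,\ldots,t_d)\mapsto(t_1,\ldots,t_r,0,\ldots,0)$ after local $C^1$ changes of coordinates in its domain and target. Hence $g=\gamma\circ\pi$ near $\vec p^*$, with $C^1$ maps $\pi$ into $\R^r$ and $\gamma$ into $\R^n$, where the Jacobian $\vec M'$ of $\gamma$ at $\pi(\vec p^*)$ has full column rank $r$.

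By the chain rule, the column space of $\vec M$ lies in that of $\vec M'$. Both have dimension $r$, so they agree, and $\vec e$ lies outside them. Theorem~\ref{thm:main}(a), whose full-rank case is local, thus applies to $\gamma$. It gives $N_K(\vec y-\gamma(\vec q))\geq N_K(\vec e)$ for $\vec q$ near $\pi(\vec p^*)$. Substituting $\vec q=\pi(\vec p)$ and using the continuity of $\pi$ shows that $N_K$ is denying.

The set where the rank is locally constant is open by definition. To see that it is dense, take any nonempty open set and a point in it where the rank is largest. A nonzero minor stays nonzero nearby, so the rank is constant near that point. \qed

\subsection{Proof of Corollary \ref{cor:multi}}\label{apx:multi}
Stack $\vec e_1,\ldots,\vec e_k$ into $\vec e\in\R^{nk}$. If $\vec e=\vec M\vec h$ for some $\vec h$, then $\vec e_j=\vec M_j\vec h$ for every $j$, contrary to the assumption. So the stacked predictions satisfy (H), and the proof in Appendix~\ref{apx:main} applies with $nk$ in place of $n$. \qed

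\subsection{Proof of Theorem \ref{thm:random}}\label{apx:random}
Let $Z\subseteq\R^n$ be the closure of the image of the map
\[
\R\times\R^d\to\R^n,\qquad(\lambda,\vec p)\mapsto\lambda\,\big(g(\vec p)-g(\vec p^*)\big).
\]
This map does not depend on $\vec y$. It is definable in the real exponential field, which is o-minimal \cite{wilkie}. In such a structure, definable maps do not increase dimension, closures of definable sets keep their dimension, and a definable subset of $\R^n$ of dimension below $n$ is a finite union of non-open cells, hence a null set \cite[Chapters~3 and~4]{dries}. As $\dim Z\leq d+1<n$, almost every $\vec y$ has $\vec e=\vec y-g(\vec p^*)\notin Z$.

Fix such a $\vec y$. Since $\vec 0\in Z$, we can complete $\vec b_1=\vec e$ to a basis. Since $Z$ is closed, there is $\delta>0$ with $N_1(\vec u-\vec e)\geq\delta$ for all $\vec u\in Z$. Put $K=2/\delta$, take any $\vec p$, and let $z_1,\ldots,z_n$ be the coordinates of $e(\vec p)$.

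If $z_1\geq1$, then $N_K(e(\vec p))\geq1$, with equality exactly when $e(\vec p)=\vec e$. If $z_1<1$, then $\vec u=(\vec e-e(\vec p))/(1-z_1)$ lies in $Z$ and has first coordinate $1$. The choice of $\delta$ gives $\sum_{i\geq2}\abs{z_i}\geq\delta(1-z_1)$, and so $N_K(e(\vec p))\geq z_1+2(1-z_1)>1$. \qed

\section{Comparison with the Original Construction}\label{apx:comparison}
Let $n\geq2$. The proof in \cite{rass} takes a semi-norm $b$ whose kernel is the line through $\vec e$, and relies on a norm that satisfies $\norm{\vec u}_e\leq b(\vec u)$ for all $\vec u$ off that line. There is no such norm, since letting $\vec u\to\vec e$ would give $\norm{\vec e}_e\leq b(\vec e)=0$.

The resulting recipe is $\frac32 b(\vec u)+\frac14 b(\vec w)\abs{\vec u^\top\vec w}$, for a generic $\vec w$ with $\norm{\vec w}_1=1$. It does not involve $\vec M$, and can fail even for a linear model. Take $f(x,p)=px$, $p^*=0$ and the data $(100,1)$, $(1,0)$. Then (H) holds, $e(p)=(1-100p,\,-p)^\top$ and $b(\vec u)=\abs{u_2}$. For $\vec w=(\frac12,\frac12)^\top$ and $0\leq p\leq\frac1{101}$, the recipe assigns to $e(p)$ the decreasing value $(1-77p)/16$. In the adapted basis formed by $\vec e$ and the column of $\vec M$, we get $N_1(e(p))=1+\abs{p}$ instead.

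\end{document}
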